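\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand\doubleplus{\mathbin{+\mkern-10mu+}}
\DeclareMathOperator{\dist}{dist}

\title{Choice of the Split Function in Fast Hough Transform\\ for Arbitrary Image Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast Hough transform algorithms $FHT2DS$ and $FHT2DT$ follow one recursive template and differ only in where they split the image. The first is faster and the second is more accurate. This paper asks what other splits can achieve. We give a split that attains the least number of summations possible in the template, for every size $n$, and still meets the best published error bound $\frac16\log_2 n+\frac7{12}$ of $FHT2DT$. Conversely, every split, however slow, has error above $\frac1{35}\log_2 n-\frac12$, and splits that stay within $n^{o(1)}$ of bisection cannot improve the constant $\frac16$. When rounding ties are always resolved in the same direction, we also determine the worst-case error of $FHT2DS$: it is $\frac13\log_2 n-\frac1{12}\log_2\log_2 n+O(1)$. The sizes $23,45,91,\dots$, conjectured to give the highest peaks of the normalized error, attain this value. Nevertheless, the conjecture fails for large sizes.
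\end{abstract}

\section{Introduction}

The Hough transform (HT) sums an image along discrete approximations of straight lines~\cite{Hough}. Brady and Yong~\cite{BY} compute it in $n^2\log_2 n$ summations when the image side $n$ is a power of two. They halve the image, transform the halves and merge the results. For other sizes one has to decide where to cut.

Kazimirov, Nikolaev, Rybakova and Terekhin~\cite{KNRT} made this decision a parameter, the function $Split$, of a template called $FHT2D$. They compared two choices. Bisection ($FHT2DS$) needs fewer summations. Cutting off the largest power of two ($FHT2DT$) has a proved error bound and is more accurate in experiments. This suggests a question about the template as a whole: \emph{does the choice of $Split$ trade speed for accuracy?}

We show that it can do so only to a limited extent. The accuracy guarantee of $FHT2DT$ is available at exactly the cost of $FHT2DS$ (Theorem~1). No additional cost can improve this guarantee asymptotically by a factor of six (Theorem~2), and near-bisections cannot improve its leading constant at all (Theorem~3). The loss of accuracy in $FHT2DS$ comes from odd widths met during the recursion. We find its worst case up to an additive constant (Theorem~4) and disprove the conjecture of~\cite{KNRT} on the location of its peaks (Theorem~5). Theorems~3--5 assume a fixed direction of rounding for ties.

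Section~\ref{sec:alg} describes the algorithms, Section~\ref{sec:theory} contains the proofs, and Section~\ref{sec:disc} gives examples.

\section{Related works}

For $n=2^q$, Karpenko and Ershov~\cite{KE} proved that the Brady--Yong patterns deviate vertically from their lines by at most $q/6$, with equality for even $q$. Smirnov and Karpenko~\cite{SK} gave another proof and studied the distribution of the deviations.

The $FHT2DS$ algorithm is due to Anikeev \emph{et al.}~\cite{Anikeev}. In 2024, the paper~\cite{KNRT} introduced $FHT2DT$ and measured the errors of both algorithms for $n\le4096$. It conjectured that the highest peaks of the $FHT2DS$ error divided by $\log_2 n$ occur at
\begin{equation}\label{eq:N}
N_0=23,\qquad N_{j+1}=2N_j+(-1)^{j+1}.
\end{equation}
In 2025, the bound for $FHT2DT$ was improved to $\frac16\log_2 n+\frac7{12}$, and the error of $FHT2DS$ was shown to be at most logarithmic~\cite{Access} (see also the summary in~\cite{SP}). We know of no earlier lower bound that covers all splits, and no earlier sharp estimate for $FHT2DS$.

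Outside the template, bounded error is achieved in $O(n^{8/3})$ summations with digital straight segments~\cite{ASD}, and in $O(n^2\log^3 n)$ summations with superpixels~\cite{SP}. The template includes algorithms of cost up to $\Theta(n^3)$, so cost alone does not exclude bounded error within it.

Two ideas used below come from other fields. The splitting rule of Theorem~1 is the balanced power-of-two rule known from heaps and queue-mergesort~\cite{CHC}. The proof of Theorem~2 adapts the approach of Liardet and of Tijdeman and Wagner~\cite{TW} to Schmidt's discrepancy theorem~\cite{Schmidt}, as presented by Larcher~\cite{Larcher}. Discrepancy also gives a logarithmic lower bound for consistent digital rays~\cite{CKNT}. That bound does not apply here, since $FHT2D$ patterns may separate and meet again.

\section{Algorithm description}\label{sec:alg}

We recall the template from~\cite{KNRT}. A $Split$ function maps each width $w\ge2$ to a pair $\langle w_L,w_R\rangle$ of positive integers with sum $w$. An image of size $w\times h$ is cut into parts of these widths, and their Hough images $J_L$ and $J_R$ are computed recursively. An image of width 1 is its own Hough image. For $t\in\mathbb Z_w=\{0,\dots,w-1\}$ put
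\[
t_L=\Big[t\,\frac{w_L-1}{w-1}\Big],\qquad t_R=\Big[t\,\frac{w_R-1}{w-1}\Big],
\]
where $[\cdot]$ is the nearest integer. The merge
\[
J(t,y)=J_L(t_L,y)+J_R\big(t_R,(y+t-t_R)\bmod h\big)
\]
costs $wh$ summations. It produces sums along vertical shifts of the patterns
\begin{equation}\label{eq:pat}
pat(1,0)=\langle0\rangle,\qquad pat(w,t)=pat(w_L,t_L)\doubleplus\big(pat(w_R,t_R)+t-t_R\big),
\end{equation}
where $\doubleplus$ is concatenation.

An algorithm is specified by its choice of $w_L$:
\[
FHT2DS:\ w_L=\lfloor w/2\rfloor,\qquad
FHT2DT:\ w_L=2^{\lceil\log_2 w\rceil-1},\qquad
FHT2DB:\ w_L=2^{\lfloor\log_2(2w/3)\rfloor}.
\]
The last one (B for balanced) is the algorithm proposed here. It cuts off the unique power of two in $(w/3,\,2w/3]$. All three coincide with the Brady--Yong algorithm on powers of two.

For an $n\times n$ image, let $f(n)$ be the number of summations. With $l(n,t)(x)=tx/(n-1)$, the maximal orthotropic error is
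\[
E(n)=\max_{t\in\mathbb Z_n}\|l(n,t)-pat(n,t)\|,
\]
where the norm is the maximum over $x\in\mathbb Z_n$. Subscripts $S$, $T$ and $B$ indicate the algorithm.

The ranges of columns met in the recursion are called \emph{nodes}. They form a binary tree. For a fixed $t$, the \emph{chord} of a node is the line through the first and last points of the pattern on that node. By~\eqref{eq:pat}, the chord of a child meets the chord of its parent at their common end, and differs from it by at most $1/2$ at the other end of the child.

Theorems~1 and~2 hold for any treatment of ties in $[\cdot]$. After Theorem~2 we take $[y]=\lfloor y+1/2\rfloor$. Rounding all ties down gives the same $E(n)$, by the substitution $t\mapsto n-1-t$. All constants in $O(\cdot)$ are absolute.

\section{Theoretical analysis of complexity and accuracy}\label{sec:theory}

\noindent\textbf{Theorem 1. For every $n\ge2$, the number $f_B(n)$ equals $f_S(n)$ and is the least value of $f(n)$ over all $Split$ functions. Moreover,}
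\[
E_B(n)\le\frac{\lfloor\log_2 n\rfloor}{6}+\frac7{12}.
\]

\textit{Proof.}
Put $k=\lfloor\log_2 n\rfloor$. The number $f(n)$ is $n$ times the sum of the leaf depths. This sum is minimal when all leaves lie on two adjacent levels~\cite[\S5.3.1]{Knuth}. For $p\ge1$, both $FHT2DS$ and $FHT2DB$ split a width in $[2^p,2^{p+1}]$ into two widths in $[2^{p-1},2^p]$. So all their leaves have depth $k$ or $k+1$, which proves the first claim.

For the error we follow the right edge of the tree, as in~\cite{KNRT}. Let $r_0=n,r_1,\dots$ be the widths along this edge, up to the first power of two. Suppose that $2^p<r_j<2^{p+1}$. The left part, which we call a \emph{block}, has width $B=2^p$ or $B=2^{p-1}$. In both cases $2^{p-1}\le r_{j+1}<2^p$. Hence $\lfloor\log_2 r_j\rfloor=k-j$, and
\[
r_{j-i}-r_j\ge2^{k-j}(2^i-1)\ge r_j(2^i-1)/2 .
\]
All chords on the right edge meet $l$ at the last column, where the error is zero. So at the first column of the $j$-th node its chord deviates from $l$ by at most
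\[
\frac12\sum_{i=0}^{j-1}\frac{r_j}{r_{j-i}}\le a_j,\qquad\text{where } a_j=\sum_{i=0}^{j-1}\frac1{2^i+1}<2.
\]
On a node of width $2^p$ the pattern is within $p/6$ of its chord~\cite{KE}. Thus, if $r_j$ is a power of two, the error on this node is at most $(k-j)/6+a_j$.

Otherwise consider the block cut from it. The chord of the block deviates from $l$ by at most $a_j$ at its first column. At its last column it deviates by at most $\frac12+\rho a_j$, where $\rho=r_{j+1}/(r_{j+1}+B-1)$. There are three cases.
\begin{itemize}
\item If $B=2^p$, then $r_{j+1}\le B-1$ and $\rho\le1/2$.
\item If $B=2^{p-1}\ge4$, then $\rho\le(2B-1)/(3B-2)\le7/10$.
\item If $B=2^{p-1}=2$, then $\rho=3/4$, but the pattern on the block equals its chord. This saves $1/6>a_j/20$, so the error bound of the second case still holds.
\end{itemize}
Altogether,
\[
E_B(n)-\frac k6\le\max_{j\ge0}\Big(\max\Big\{a_j,\ \frac12+\frac{a_j}2,\ \frac13+\frac{7a_j}{10}\Big\}-\frac j6\Big).
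\]
For $j=0,1,2,3$ we have $a_j=0,\frac12,\frac56,\frac{31}{30}$, and the expression in parentheses equals $\frac12,\frac7{12},\frac7{12},\frac{167}{300}$. It decreases afterwards, because $a_{j+1}-a_j\le1/9$ for $j\ge3$. $\square$

\medskip
Next we show that no split removes the logarithmic growth, even on average over the slopes.

\medskip
\noindent\textbf{Theorem 2. For every $Split$ function and every $n\ge2$,}
\[
E(n)\ge\frac1{n-1}\sum_{t=1}^{n-1}\|l(n,t)-pat(n,t)\|\ge\frac7{81}\lfloor\log_8 n\rfloor-\frac14>\frac{\log_2 n}{35}-\frac12 .
\]

\textit{Proof.}
Call a range of columns \emph{regular} if it is a prefix or a suffix of a node. Every range of $2\ell$ columns contains a regular range of $\ell$ columns. Indeed, the smallest node containing it divides it into a suffix of one child and a prefix of the other.

The \emph{shape} of a pattern on a range is its restriction to the range, up to an additive constant. We claim that on a regular range of $\ell$ columns the shape changes at most $2\ell-2$ times as $t$ increases.

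When $t$ grows by one, each of $t_L$ and $t_R$ grows by 0 or 1. So the slope parameter of any node is nondecreasing in that of the root, and it suffices to treat a prefix or suffix of $pat(w,t)$. We use induction on $w$, the case $w=1$ being trivial. A prefix with $\ell\le w_L$ is a prefix of the left child. If $\ell>w_L$, its shape is determined by $t_L$, by $t-t_R$, and by the shape on the first $\ell-w_L$ columns of the right child. These change at most $w_L-1$, $w_L$ and $2(\ell-w_L)-2$ times, respectively. Suffixes are symmetric, with $t-t_L$ in place of $t-t_R$. The claim follows.

For real $s\in[0,1]$ put $e_s(x)=pat(n,[s(n-1)])(x)-sx$. For a range $I$, let $M_I(s)$ and $\mu_I(s)$ be the maximum and minimum of $e_s$ on $I$, and let
\[
W(I)=\int_0^1\big(M_I(s)-\mu_I(s)\big)\,ds .
\]
Suppose that $I$ has $8\ell$ columns. Choose regular ranges $A$ and $B$ of $\ell$ columns among its first $2\ell$ and its last $2\ell$ columns. The formulas for the maximum and minimum of two numbers give, as in~\cite[Lemma~2.1]{Larcher},
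\begin{equation}\label{eq:W}
W(I)\ge\frac{W(A)+W(B)}2+\frac12\int_0^1\big(|M_A-M_B|+|\mu_A-\mu_B|\big)\,ds .
\end{equation}
Put $g=\min B-\max A>4\ell$. By the claim, $[0,1]$ splits into at most $g$ intervals on which both shapes are constant. Let $\Delta$ be one of them. The relative height of the two shapes may jump many times on $\Delta$, but it is always an integer. Hence $M_A-M_B\equiv\varphi\pmod1$ on $\Delta$, where
\[
\varphi(s)=\max_{x\in A}\big(p_A(x)-sx\big)-\max_{x\in B}\big(p_B(x)-sx\big)
\]
for fixed integer-valued functions $p_A$ and $p_B$. The function $\varphi$ is continuous and piecewise linear. Its slopes are distances from $A$ to $B$, so they lie in $[g,3g/2]$.

Let $\omega(y)$ equal $\dist(y,\mathbb Z)-\frac29$ where this is negative, and $\frac23\big(\dist(y,\mathbb Z)-\frac29\big)$ elsewhere. The graph of $\omega$ consists of negative triangles of area $\frac4{81}$ alternating with positive triangles of area $\frac{25}{486}>\frac4{81}$. So its integral over any interval is at least $-\frac4{81}$. Substituting $y=\varphi(s)$, we get
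\[
\int_\Delta\Big(|M_A-M_B|-\frac29\Big)ds\ge\int_\Delta\Big(\dist(\varphi,\mathbb Z)-\frac29\Big)ds\ge\frac1g\int_{\varphi(\Delta)}\omega(y)\,dy\ge-\frac4{81g}.
\]
Summing over $\Delta$ gives $\int_0^1|M_A-M_B|\,ds\ge\frac29-\frac4{81}=\frac{14}{81}$. The same argument applies to the minima. By~\eqref{eq:W} and induction, $W(I)\ge14j/81$ for every range of $8^j$ columns.

Finally, for $t=[s(n-1)]$ the oscillation of $e_s$ is at most $2\|l(n,t)-pat(n,t)\|+\frac12$. Each $t$ arises from a set of $s$ of measure at most $1/(n-1)$, and $t=0$ has zero error. Integration over $s$ completes the proof. $\square$

\medskip
Sharper results need a formula for the error along a path in the tree. Fix a slope parameter $t=t_0$ and a column $x$. Descend $Q$ steps from the root towards $x$, through nodes of widths $n=n_0,\dots,n_Q\ge2$ with slope parameters $t_0,\dots,t_Q$. Let $z_k=0$ if step $k$ goes left and $z_k=1$ if it goes right. The path \emph{alternates} if consecutive directions differ. Put
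\[
m_k=n_k-1,\quad s_k=\frac{t_k}{m_k},\quad \alpha_k=\frac{m_k}{m_{k-1}},\quad \beta_k=m_{k-1}-2m_k,\quad \delta_k=t_k-\alpha_kt_{k-1}\in\Big(-\frac12,\frac12\Big].
\]
Then $s_k-s_{k-1}=\delta_k/m_k$. Since $\alpha_kt_{k-1}=(t_{k-1}-\beta_ks_{k-1})/2$, we also have
\begin{equation}\label{eq:round}
t_k=\Big\lfloor\frac{t_{k-1}+1-\lceil\beta_ks_{k-1}\rceil}2\Big\rfloor,\qquad \delta_k=t_k-\frac{t_{k-1}}2+\frac{\beta_ks_{k-1}}2 .
\end{equation}
Let $u_k\in[0,1]$ be the distance from the first column of node $k$ to $x$, divided by $m_k$. The \emph{weight} $v_k=z_k-u_k$ is nonpositive on left steps and nonnegative on right steps. Passing from the chord of node $k-1$ to that of node $k$ lowers the value at $x$ by $\delta_kv_k$. So the signed error $G=l(n,t)(x)-pat(n,t)(x)$ is
\begin{equation}\label{eq:G}
G=\sum_{k=1}^Q\delta_kv_k+G_Q,
\end{equation}
where $G_Q$ is the signed error relative to the chord of node $Q$. Moreover, $u_k-z_{k+1}=\alpha_{k+1}(u_{k+1}-z_{k+1})$, which means that
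\begin{equation}\label{eq:v}
v_k-\alpha_{k+1}v_{k+1}=z_k-z_{k+1}.
\end{equation}

\noindent\textbf{Lemma 1. Suppose that $\sum_k|\alpha_k-\frac12|\le1$, and consider $r$ consecutive steps. The sum of $|v_k|$ over the left steps among them is at most $r/3+O(1)$, and so is the sum over the right steps. If these steps alternate, then $\sum\big||v_k|-\frac23\big|=O(1)$ over them.}

\textit{Proof.}
Replacing $\alpha_{k+1}$ by $\frac12$ in~\eqref{eq:v} causes errors of total size at most 1. Summation then gives $\sum v_k=O(1)$, so the two sums differ by $O(1)$. Up to the same errors, $|v_k|+|v_{k+1}|/2$ equals 1 if $z_k\ne z_{k+1}$, and equals $|v_{k+1}|\le1$ otherwise. Hence $\sum|v_k|\le2r/3+O(1)$. For alternating steps the relation reads $|v_k|-\frac23=-\frac12(|v_{k+1}|-\frac23)$. Taking absolute values and summing gives the last claim. $\square$

\medskip
\noindent\textbf{Lemma 2. Fix the first $K$ steps of a path and an integer $t_K$. Let $\Delta\subseteq(0,1)$ be an interval on which each $c_k=\lceil\beta_ks\rceil$, $k\le K$, is constant. Suppose that $\Delta$ contains all points within $\theta=\sum_{k<K}1/m_k$ of $s_K$. Then, for any bits $b_1,\dots,b_K$, the numbers defined by $t_{k-1}=2t_k+c_k-b_k$ are the slope parameters of $pat(n,t_0)$ along the path. They satisfy $|s_k-s_K|\le\theta$ and}
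\[
\delta_k=(b_k-c_k+\beta_ks_{k-1})/2 .
\]

\textit{Proof.}
We have $s_{k-1}-s_k=(c_k-\beta_ks_k-b_k)/m_{k-1}$. If $s_k\in\Delta$, the numerator lies in $[-1,1]$. By downward induction, all $s_k$ lie within $\theta$ of $s_K$, and hence in $\Delta$. The other claims follow from~\eqref{eq:round}. $\square$

\medskip
\noindent\textbf{Theorem 3. Let ties be rounded up, and let $D\ge1$. If $|w_L-w_R|\le D$ at every split in the tree of width $n\ge2$, then}
\[
E(n)\ge\frac16\log_2\frac{n}{D\log_2 n}-O(1).
\]

\textit{Proof.}
Put $\Lambda=\log_2 n$, and let $K$ be the largest integer with $n/2^K\ge100D\Lambda$. We may assume that $K\ge1$. Take an alternating path of $K$ steps, and let $x$ be the first column of its last node, so that $G_K=0$. We have $|n_k-n/2^k|\le D$, so $m_k\ge98D\Lambda\,2^{K-k}$. Also $|\beta_k|\le D+1$. Since $\alpha_k-\frac12=-\beta_k/(2m_{k-1})$, Lemma~1 applies.

The functions $\lceil\beta_ks\rceil$ have at most $DK$ jumps in $(0,1)$ altogether. Choose an open interval $\Delta$ of length $1/(2D\Lambda)$ without jumps, and choose $s_K$ nearest to its midpoint. Apply Lemma~2 twice, with $b_k=z_k$ and with $b_k=1-z_k$. The two values of $\delta_k$ differ by $z_k-\frac12+O(1/\Lambda)$. By~\eqref{eq:G}, the two signed errors differ by $\frac12\sum|v_k|+O(1)=K/3+O(1)$. One of them is therefore at least $K/6-O(1)$ in absolute value. $\square$

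\medskip
In particular, $E(n)\ge(\frac16-o(1))\log_2 n$ whenever $D=n^{o(1)}$. Bisection itself can be twice as inaccurate.

\medskip
\noindent\textbf{Theorem 4. Let ties be rounded up. For all $n\ge4$,}
\begin{equation}\label{eq:ES}
E_S(n)\le\frac13\log_2 n-\frac1{12}\log_2\log_2 n+O(1),
\end{equation}
\textbf{with equality up to $O(1)$ for the sizes $N_j$ in~\eqref{eq:N}. Furthermore, for every $\varepsilon>0$, the sizes with $E_S(n)\ge(\frac14-\varepsilon)\log_2 n$ have natural density 1.}

\textit{Proof.}
Use paths of $Q=q=\lfloor\log_2 n\rfloor-1$ steps. Each $n_k$ is $\lfloor n/2^k\rfloor$ or $\lceil n/2^k\rceil$. Hence
\[
2^{q-k}\le m_k<2^{q-k+2},\qquad |s_k-s_0|<2^{k-q},\qquad G_q=O(1).
\]
If $n_{k-1}$ is even, then $\beta_k=1$. If it is odd, then $\beta_k=2$ for a left step and $\beta_k=0$ for a right step. So $\alpha_k\le\frac12$, strictly on left steps, and Lemma~1 applies.

\emph{Upper bound.}
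Let $\sigma$ be a point of $\{0,\frac12,1\}$ nearest to $s_0$, and put $\eta=|s_0-\sigma|$. Let $\ell=\min\{q,\lceil\log_2(2/\eta)\rceil\}$, with $\ell=q$ if $\eta=0$, and let $K=q-\ell$. Then $\eta<2^{2-\ell}$, and $\eta\ge2^{1-\ell}$ unless $K=0$. Split the sum in~\eqref{eq:G} into $\Sigma_1$, over $k\le K$, and $\Sigma_2$, over $k>K$.

For $k\le K$, the slope $s_{k-1}$ is at least $\eta/2$ away from $\{0,\frac12,1\}$. By~\eqref{eq:round}, $\delta_k\equiv\beta_ks_{k-1}/2\pmod{\frac12}$. So $|\delta_k|\le\frac12-\frac\eta4$ on every left step, and Lemma~1 gives
\begin{equation}\label{eq:S1}
|\Sigma_1|\le K/3-2^{-\ell}K/6+O(1).
\end{equation}

For the remaining steps put $d_k=t_k-\sigma m_k\in\frac12\mathbb Z$. Then
\[
d_k=\alpha_kd_{k-1}+\delta_k,\qquad |d_K|\le2^{\ell+2}(\eta+2^{-\ell})\le20 .
\]
Since $|d_k|\le(|d_{k-1}|+1)/2$, we have $|d_k|\le1$ for $k\ge K+6$. Since $\delta_k>-\frac12$, we have $d_k\in\{-\frac12,0,\frac12,1\}$ for $k\ge K+7$. From then on, the value 1 can follow only 1, and the value $-\frac12$ can follow only $-\frac12$. So the sequence consists of a constant run followed by a \emph{tail} with values in $\{0,\frac12\}$. Either part may be empty.

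Summation by parts with~\eqref{eq:v} gives $\Sigma_2=\sum_{K<k<q}d_k(z_k-z_{k+1})+O(1)$. Constant coefficients telescope in this sum. Hence
\begin{equation}\label{eq:S2}
\Sigma_2=\sum_{k<q\text{ in the tail}}\Big(d_k-\frac14\Big)(z_k-z_{k+1})+O(1),\qquad |\Sigma_2|\le\frac\ell4+O(1).
\end{equation}
With $\xi=q2^{-\ell}$, the two estimates add up to
\begin{equation}\label{eq:total}
|G|\le\frac q3-\frac{\log_2 q}{12}+\Big(\frac{\log_2\xi}{12}-\frac\xi6\Big)+O(1).
\end{equation}
The expression in parentheses is negative, which proves~\eqref{eq:ES}.

\emph{Lower bounds.}
Let $n$ be large, and take $\ell=\log_2 q+O(1)$ and $K=q-\ell$. Let the first $K$ steps alternate. Apply Lemma~2 with
\[
\Delta=(\tfrac12,1),\qquad c_k=\beta_k,\qquad b_k=z_k,\qquad t_K=\lceil m_K/2\rceil+4 .
\]
Its hypothesis holds because $\theta<2^{-\ell}<s_K-\frac12=O(1/q)$. We obtain $\delta_k=z_k/2-\beta_k/4+O(1/q)$. Let $o_k=n_{k-1}\bmod2$. Checking the four types of steps gives $\delta_kv_k=(1+o_k)|v_k|/4+O(1/q)$. By Lemma~1,
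\begin{equation}\label{eq:odd}
\Sigma_1=\frac16\Big(K+\sum_{k\le K}o_k\Big)+O(1),
\end{equation}
however the path continues.

Fix the directions, and draw $n$ uniformly from $[2^{q+1},2^{q+2})$. Since $n_{k-1}=2n_k+o_k(1-2z_k)$, the vector $(o_1,\dots,o_K)$ and the residue $n\bmod2^K$ determine each other. So the $o_k$ are independent fair bits. As $\Sigma_2=O(\log q)$, the density claim follows from~\eqref{eq:odd} and the law of large numbers.

Now let $n=N_j=(68\cdot2^j+(-1)^j)/3$, so that $q=j+3$. The width $N_{i-1}$ is the left part of $N_i$ for even $i$, and the right part for odd $i$. Thus $N_j,N_{j-1},\dots$ is an alternating path through odd widths. Follow it down to $N_i$, where $i=\log_2 q+O(1)$ is even, and put $K=j-i$. Then~\eqref{eq:odd} gives $\Sigma_1=K/3+O(1)$.

For even $i\ge2$ we have $N_i=4N_{i-2}-1$. So we can continue by pairs of steps, right to width $2N_{i-2}$ and then left to width $N_{i-2}$, until we reach $N_0$. The last three steps are arbitrary. Take $\sigma=\frac12$. Then $4\le d_K\le\frac92$, and all later $d_k$ are nonnegative. A run of ones ends at the first left step, so the tail starts after $O(1)$ steps. In the tail, $d_k=\frac12$ exactly when $n_k$ is even. Hence all but $O(1)$ terms in~\eqref{eq:S2} equal $\frac14$, and
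\[
G=\frac K3+\frac\ell4+O(1)=\frac q3-\frac{\log_2 q}{12}+O(1).\qquad\square
\]

So the conjectured sizes $N_j$ are the worst ones up to an additive constant in the error. They do not, however, remain the highest peaks.

\medskip
\noindent\textbf{Theorem 5. Let ties be rounded up, and put $N'_j=N_j+20\cdot2^j$, so that $N_j<N'_j<N_{j+1}$. Then}
\begin{equation}\label{eq:gain}
E_S(N'_j)\ge E_S(N_j)+\frac12-O(1/j).
\end{equation}
\textbf{The ratio $E_S(n)/\log_2 n$ is larger at $N'_j$ than at $N_j$ for all large $j$. For infinitely many $j$ it is larger at $N'_j$ than at both $N_j$ and $N_{j+1}$.}

\textit{Proof.}
Let $j$ be large, and let $t$ and $x$ attain $E_S(N_j)$. We keep the notation of the upper bound in Theorem~4. We first describe this extremal pair and then transfer it to the width $N'_j$.

\emph{The extremal pair.}
By the lower bound in Theorem~4 and by~\eqref{eq:total}, $\xi=\Theta(1)$. Thus $\ell=\log_2 q+O(1)$ and $\eta=\Theta(1/q)$. Also, both~\eqref{eq:S1} and~\eqref{eq:S2} are attained up to $O(1)$, with the sign of $G$. This forces $\sigma=\frac12$, since otherwise all $d_k$ are integers, the tail is zero and $\Sigma_2=O(1)$.

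For $k\le K$, steps from even widths now have $|\delta_k|=\frac14+O(1/q)$. Right steps from odd widths have $\delta_k\ge0$. So Lemma~1 gives $-\Sigma_1\le K/4+O(1)$, and therefore $G>0$. If $s_0<\frac12$, then $s_{k-1}<\frac12$ for $k\le K$, and left steps from odd widths have $\delta_k\ge-O(1/q)$. This would give $\Sigma_1\le K/4+O(1)$. Hence $s_0>\frac12$.

All but $O(1)$ terms in~\eqref{eq:S2} equal $\frac14$, and the tail has length $\ell-O(1)$. A term equals $\frac14$ only if $(d_k,z_k,z_{k+1})$ is $(0,0,1)$ or $(\frac12,1,0)$, and consecutive such terms alternate between these types. So at some depth $k=j-i$, with $0\le i=O(1)$, the path meets a node of odd width with $d_k=0$ whose right child has even width. The only odd width at this depth is $N_i$. For odd $i$ its right part is odd, so $i$ is even.

Let $a$ be the first column of this node, and write $x=a+y$. A right step $h$ adds $m_{h-1}-m_h$ to the first column and $t_{h-1}-t_h$ to its height. Since $s_0=\frac12+d_0/m_0$ and $y=O(1)$, it follows that
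\begin{equation}\label{eq:three}
G=\frac{d_0a}{m_0}+\sum_{h\le k}z_h(d_h-d_{h-1})+\Big(\frac y2-pat(N_i,t_k)(y)\Big)+O(1/q).
\end{equation}

\emph{The transfer.}
In the tree of width $N'_j$, take the same first $k$ directions. The widths become $n'_h=n_h+20\cdot2^{j-h}$. Put $t'_h=t_h+10\cdot2^{j-h}$. This preserves all $\beta_h$ and $d_h$, and moves each slope towards $\frac12$ while preserving the sign of $s_h-\frac12$. By~\eqref{eq:round}, the $t'_h$ are the slope parameters of $pat(N'_j,t'_0)$. So the analogue of~\eqref{eq:three} holds in the new tree, with the same middle sum.

Put $U=\sum_{h\le k}z_h2^{-h}$. Bisection never cuts to the right of the midpoint, so $a\le Un$. Hence $a'-Um'_0=a-Um_0\le1$. The first term of~\eqref{eq:three} therefore changes by
\[
d_0(a-Um_0)\Big(\frac1{m'_0}-\frac1{m_0}\Big)\ge-\frac{d_0}{m_0}=-O(1/q).
\]

For the third term, define $H(w)=\max_y\big(y/2-pat(w,\lfloor w/2\rfloor)(y)\big)$. Put $d(w)=\frac12$ for even $w$ and $d(w)=0$ for odd $w$. The slope parameter $\lfloor w/2\rfloor$ passes to $\lfloor w_L/2\rfloor$ and $\lfloor w_R/2\rfloor$ in the children, so
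\[
H(w)=\max\big\{H(w_L),\ H(w_R)+d(w_R)-d(w)\big\}.
\]
Starting from $H(1)=H(2)=0$, this gives
\[
H(3)=H(5)=H(6)=H(12)=\tfrac12,\qquad H(11)=H(22)=H(23)=1,\qquad H(43)\ge\tfrac32 .
\]
A step of this recursion gains at most $\frac12$, and gains only when it goes from an odd to an even width. So gains are never consecutive. The nodes $i$ levels below $N_i$ have width 22 or 23, whence $H(N_i)\le1+i/4$. On the other hand, $H(4w-1)\ge H(w)+\frac12$, while $N'_0=43$ and $N'_i=4N'_{i-2}-1$ for even $i\ge2$. Thus $H(N'_i)\ge\frac32+i/4$. Choosing the best column in the new node proves~\eqref{eq:gain}.

Finally, $E_S(N_j)/\log_2N_j\to\frac13$ and $N'_j<2N_j$, so~\eqref{eq:gain} gives the comparison with $N_j$. Since $E_S(N_j)\sim j/3$, we have $E_S(N_{j+1})\le E_S(N_j)+\frac12$ for infinitely many $j$. For these $j$, $E_S(N'_j)\ge E_S(N_{j+1})-O(1/j)$, whereas $N'_j/N_{j+1}\to16/17$. This gives the comparison with $N_{j+1}$. $\square$

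\section{Examples and discussion}\label{sec:disc}

The following examples can be checked by hand. No computer experiments are used in this paper.

For $n=2^k+1$, the $FHT2DT$ algorithm needs $k2^k+2^k+1$ summations per image row, and $FHT2DB$ needs $k2^k+k+2$. The counts are 81 and 70 for $n=17$, and 11265 and 10252 for $n=1025$. Theorem~1 gives $FHT2DB$ the error guarantee of $FHT2DT$. It does not assert that $E_B(n)\le E_T(n)$ for each $n$.

To see how errors accumulate in $FHT2DS$, take $n=1451$, $t=768$ and $x=480$. The path begins as follows.
\[
\begin{array}{c|cccccccccc}
n_k&1451&725&363&181&91&45&23&11&6&3\\ \hline
t_k&768&383&192&95&48&23&12&5&3&1
\end{array}
\]
In the first eight steps, every left step rounds down by almost $\frac12$ and every right step rounds up by exactly $\frac12$. Both kinds of rounding lower the pattern. Its height at $x$ is 251, while that of the line exceeds 254.23. So $E_S(1451)>3.23$, whereas $E_B(1451)\le2.25$ at the same cost.

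The experiments in~\cite{KNRT} found that $E_S(n)$ exceeds the error bound proved there for $FHT2DT$ for about 36\% of the sizes $n\le4096$. They also found $E_S(n)/E_T(n)>1.69$ at $n=1451$. For a fixed direction of ties, Theorem~4 shows that this share tends to 100\% and that the upper limit of the ratio is at least 2. Theorem~5 is consistent with those experiments, because its proof needs $\ell\approx\log_2\log_2 n$ to be large. We have not estimated the first size at which the conjecture fails, and we do not claim that the $N'_j$ are the true peaks.

The best constant over all splits remains open. Theorems~1 and~2 give
\[
\frac1{35}\le\inf_{Split}\ \limsup_{n\to\infty}\frac{E(n)}{\log_2 n}\le\frac16 ,
\]
and Theorem~3 shows that near-bisections cannot go below $\frac16$.

\section{Conclusion}

Within the $FHT2D$ template, the least number of summations is compatible with the best possible order of the error. The $FHT2DB$ algorithm has both, and it differs from $FHT2DT$ only in the formula for the split. Every split has at least logarithmic error, so bounded error requires a change to the template itself. For bisection with a fixed direction of ties, the worst-case error is asymptotically twice that of the Brady--Yong algorithm, and it is now known up to an additive constant.

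\end{document}
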